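\documentclass[onecolumn]{autart}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}

\def\E{\mathbf{E}}
\def\bQ{\mathbf{Q}}
\def\bW{\mathbf{W}}
\def\tr{\operatorname{tr}}
\def\rank{\operatorname{rank}}
\def\im{\operatorname{im}}

\begin{document}

\begin{frontmatter}
\title{On the Number of Solutions to the Coupled Riccati Equations of Distributed Output-Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\end{frontmatter}

\begin{abstract}
We count the stabilizing solutions of the coupled Riccati equations for two controllers with nested information, when the second input may affect the first output. Let this backward channel have $\gamma$ unstable invariant zeros, with geometric multiplicities and with conjugate pairs counted once. If there are no unstable fixed modes, then for almost all cost and noise matrices there are at least $2^\gamma$ solutions, and their number is odd exactly when $\gamma=0$. The solution is unique for all positive definite weights if and only if the backward channel vanishes.
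\end{abstract}

\section{INTRODUCTION}
Centralized LQG control rests on two Riccati equations, each with a single stabilizing solution. When the controllers have different information, linear policies need not be optimal \cite{wit}, although they are optimal under partially nested information \cite{hochu}.

In \cite{gk}, Gattami and Khorsand proposed a controller for two systems over an acyclic graph. It is built from the two centralized Riccati equations and a \emph{coupled} pair, which is assumed to have a stabilizing solution. In \cite{ll} and \cite{ln}, the acyclic problem was solved in continuous time and over a finite horizon, respectively, and the coupling was reduced to linear equations. A chain of $N$ systems was treated in \cite{tp}. These reductions require that the second input never reaches the first output.

Another line of work concerns the topology of stabilizing controllers. In \cite{bu}, the stabilizing state feedback gains were shown to form a contractible set, while in \cite{fl}, static decentralized gains were shown to have exponentially many components in examples. Full-order centralized controllers form at most two components \cite{ztl}, and the LQG cost has no spurious local minima on them \cite{zt}. Zeros of the channels between stations are known to govern fixed modes \cite{ac} and decentralized strong stabilization \cite{uoo}. However, we know of no work that relates them to the number of solutions of the design equations.

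The controller and the equations of \cite{gk} make sense for any plant. In this paper, we ask how many solutions the equations have, and what acyclicity has to do with it. We show that the set of stabilizing gains, when nonempty, has the homotopy type of a product of Stiefel manifolds, one for each unstable zero of the backward channel. As a consequence, every such zero doubles a lower bound on the number of solutions, valid for almost all weights. We also show that the acyclic plants are the only ones with a unique solution for all definite weights. Uniqueness for acyclic plants is essentially known \cite{ll,ln}, and the new part is the converse.

The proof uses the structure theory of feedback and output injection \cite{morse}. The idea of counting the critical points of an $\mathcal H_2$ criterion topologically appears in rational approximation \cite{bo}.

\subsection*{Notation}
A number $\lambda\in\mathbb C$ is \emph{unstable} if $|\lambda|\ge1$, and a matrix is \emph{stable} if it has no unstable eigenvalue. We write $|x|_Y^2=x^TYx$, $\|\cdot\|$ for the Frobenius norm, and $\tau(i)=i(i+1)/2$. The field $\mathbb F_\lambda$ is $\mathbb R$ for real $\lambda$ and $\mathbb C$ otherwise. The Stiefel manifold $\mathrm{St}_g(\mathbb F^k)$ consists of the $k\times g$ matrices over $\mathbb F$ with orthonormal columns.

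\section{Problem Statement}\label{sec2}
Let the plant be
\begin{align*}
x(t+1)&=Ax(t)+B_1u_1(t)+B_2u_2(t)+w(t),\\
y_i(t)&=C_ix(t)+v_i(t),\qquad i=1,2,
\end{align*}
where $x(t)\in\mathbb R^n$ and every signal has positive dimension. No sparsity is assumed. Put $\bar B=[B_1~~B_2]$ and $\bar C=[C_1^T~~C_2^T]^T$, and let $(A,\bar B)$ be stabilizable and $(\bar C,A)$ detectable. The white noise $(w,v)$ has a positive definite covariance, and $J$ is the average of a positive definite quadratic form in $(x,u)$.

Let $\bar K$ and $\bar L$ be the centralized Kalman and LQ gains. The controller of \cite{gk} has two further gains, $K$ and $L$:
\begin{align*}
z(t+1)&=Az(t)+\bar Bu(t)+\bar Ke(t), \qquad e=y-\bar Cz,\\
\hat z(t+1)&=(A-\bar B\bar L)\hat z(t)+K(y_1(t)-C_1\hat z(t)),\\
u(t)&=-\bar L\hat z(t)-EL\tilde z(t), \qquad \tilde z=z-\hat z,\quad E=[0~~I]^T.
\end{align*}
Thus $u_1$ uses only $y_1$. From now on we write
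$$B=B_2\in\mathbb R^{n\times m},\qquad C=C_1\in\mathbb R^{p\times n},\qquad M=A-KC-BL,$$
and call $(A,B,C)$ the \emph{backward channel}. Subtraction gives $\tilde z(t+1)=M\tilde z(t)+\bar Ke(t)-Ke_1(t)$. In the coordinates $(\hat z,\tilde z,x-z)$ the closed loop is block triangular, so it is stable exactly on
$$\mathcal S=\{(K,L): M\mbox{ is stable}\}.$$

For weights $\bQ=\begin{bmatrix}Q&S\\S^T&R\end{bmatrix}$ and $\bW=\begin{bmatrix}W&U\\U^T&V\end{bmatrix}$, define
\begin{align*}
Q_L&=Q-SL-L^TS^T+L^TRL,\\
W_K&=W-KU^T-UK^T+KVK^T,\\
f(K,L)&=\sum_{t\ge0}\tr\big(Q_LM^tW_K(M^T)^t\big),\qquad (K,L)\in\mathcal S.
\end{align*}
The usual completion of squares gives $J=J_c+\E|u+\bar Lz|^2_{\bar R}$, where $J_c$ is the centralized optimum and $\bar R\succ0$ is the matrix inverted in the formula for $\bar L$. Hence $J=J_c+f(K,L)$ for
\begin{equation}\label{weights}
\bQ=[\bar L~~E]^T\bar R\,[\bar L~~E],\qquad
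\bW=\E\begin{bmatrix}\bar Ke\\e_1\end{bmatrix}\begin{bmatrix}\bar Ke\\e_1\end{bmatrix}^T .
\end{equation}
This $\bQ$ corresponds to the weight in \cite{ll}. In \cite{gk}, $\bQ$ is instead the $(x,u_2)$ submatrix of the cost matrix. That choice measures only the cost carried by $\tilde z$, although the cost carried by $\hat z$ also depends on the gains. Our results cover both choices.

The coupled Riccati equations are
\begin{align}
P&=MPM^T+W_K, & KV&=U+MPC^T, \label{filter}\\
\Pi&=M^T\Pi M+Q_L, & RL&=S^T+B^T\Pi M. \label{control}
\end{align}
Equation (\ref{filter}) is the filter Riccati equation of $A-BL$, and (\ref{control}) is the control Riccati equation of $A-KC$. Transposition exchanges them, and we refer to this as duality.

A real solution $(K,L,P,\Pi)$ with $P,\Pi\succeq0$ is \emph{stabilizing} if $M$ is stable, and \emph{strong} if the eigenvalues of $M$ lie in the closed unit disc. With $P$ and $\Pi$ symmetric, (\ref{filter})--(\ref{control}) is a square polynomial system. The \emph{multiplicity} of a solution is its multiplicity as a complex zero, taken to be infinite if the zero is not isolated. A solution is \emph{simple} if the Jacobian is nonsingular there.

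We make the standard assumptions on the weights. Put $Q_0=Q-SR^{-1}S^T$ and $W_0=W-UV^{-1}U^T$. The pair $(\bQ,\bW)$ is \emph{admissible} if $\bQ,\bW\succeq0$, $R,V\succ0$, and
$$(Q_0,A-BR^{-1}S^T)\mbox{ is detectable},\qquad (A-UV^{-1}C,W_0)\mbox{ is stabilizable}.$$
Let $\mathcal W_{ab}$ be the manifold of admissible pairs with $\rank Q_0=a$ and $\rank W_0=b$. In particular, $\mathcal W_{nn}$ consists of all positive definite pairs. For (\ref{weights}), partitioning $\bar L$ and $\bar R$ according to $(u_1,u_2)$ gives
\begin{equation}\label{coords}
R=\bar R_{22},\quad R^{-1}S^T=\bar L_2+\bar R_{22}^{-1}\bar R_{21}\bar L_1,\quad
Q_0=\bar L_1^T(\bar R_{11}-\bar R_{12}\bar R_{22}^{-1}\bar R_{21})\bar L_1 .
\end{equation}
So $A-BR^{-1}S^T$ agrees with the stable matrix $A-\bar B\bar L$ on $\ker Q_0$. This and its dual show that (\ref{weights}) is admissible. So is the pair in \cite{gk}, where $\bQ\succ0$.

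The objective is to count the solutions of (\ref{filter})--(\ref{control}).

\section{Solutions for Two Interconnected Systems}
Let $k$ be the normal rank of $C(\lambda I-A)^{-1}B$, so that $k=0$ is the acyclic case. Define $g(\lambda)\ge0$ by
$$\mathcal R(\lambda)=\begin{bmatrix}\lambda I-A&-B\\C&0\end{bmatrix},\qquad \rank\mathcal R(\lambda)=n+k-g(\lambda).$$
Thus $g(\lambda)$ is the geometric multiplicity of $\lambda$ as an invariant zero. Let $\Lambda$ be the set of unstable $\lambda$ with $g(\lambda)>0$ and $\operatorname{Im}\lambda\ge0$, and put
$$\gamma=\sum_{\lambda\in\Lambda}g(\lambda),\qquad r=\#\{\lambda\in\Lambda\cap\mathbb R: g(\lambda)=k\}.$$

\subsection{\textbf{Main Results}}
\begin{theorem}\label{thm1}
For admissible weights, (\ref{filter})--(\ref{control}) has a strong solution if and only if
\begin{equation}\label{exist}
g(\lambda)\le k\quad\mbox{for all }\lambda\in\Lambda .
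\end{equation}
Under this condition, the following statements hold.
\begin{enumerate}
\item[(i)] $\mathcal S$ is homotopy equivalent to $\prod_{\lambda\in\Lambda}\mathrm{St}_{g(\lambda)}(\mathbb F_\lambda^k)$, which is a point if $\Lambda$ is empty.
\item[(ii)] For all admissible weights, there are at least $2^\gamma$ strong solutions counted with multiplicity, and at least $2^r$ distinct ones.
\item[(iii)] Let $a,b\ge1$. For almost all weights in $\mathcal W_{ab}$, every strong solution is stabilizing and simple, and the number $\nu$ of these solutions satisfies
$$2^\gamma\le\nu<\infty,\qquad \nu\equiv2^\gamma\pmod 2 .$$
The same holds for almost all cost and noise matrices in Section \ref{sec2}, with either choice of $\bQ$.
\end{enumerate}
\end{theorem}

Condition (\ref{exist}) says that $\rank\mathcal R(\lambda)\ge n$ for unstable $\lambda$. This is the test of \cite{ac} for the absence of unstable fixed modes.

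\begin{theorem}\label{thm2}
Assume (\ref{exist}), and let $d$ be the dimension of the reachable subspace of $(A,B)$.
\begin{enumerate}
\item[(i)] If $k=0$, then for all admissible weights there is exactly one strong solution, and it is stabilizing.
\item[(ii)] If $k\ge1$, then for a nonempty open set of positive definite weights there are at least $2^d\ge2$ stabilizing solutions, each a local minimum of $f$.
\end{enumerate}
\end{theorem}

\subsection{\textbf{The Set of Stabilizing Gains}}\label{sec:top}

\subsubsection{Eliminating the Estimator Gain}
The projection $(K,L)\mapsto L$ maps $\mathcal S$ onto the open set
$$\mathcal D=\{L:(C,A-BL)\mbox{ is detectable}\}.$$
It has a continuous section, given by the Kalman gain $K^1(L)$ of $A-BL$ for unit covariances. To deform $\mathcal S$ onto this section we use the LMI change of variables, as in \cite{bu}.

Let $(K^0,L)\in\mathcal S$. For $i=0,1$, let $M^i=A-K^iC-BL$, and let $X^i$ solve $X^i-(M^i)^TX^iM^i=I$. For $s\in[0,1]$, put
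$$X^s=(1-s)X^0+sX^1,\qquad K^s=(X^s)^{-1}\big((1-s)X^0K^0+sX^1K^1\big).$$
With $M^s=A-K^sC-BL$, the matrix $\begin{bmatrix}X^s&(X^sM^s)^T\\X^sM^s&X^s\end{bmatrix}$ is affine in $s$ and positive definite at both ends. Hence $M^s$ is stable, and $\mathcal S\to\mathcal D$ is a homotopy equivalence.

\subsubsection{Isolating the Zeros}
Let $\mathcal V$ be the largest subspace of $\ker C$ with $A\mathcal V\subset\mathcal V+\im B$. A preliminary feedback translates $\mathcal D$ and preserves $\rank\mathcal R(\lambda)$, so we may assume $A\mathcal V\subset\mathcal V$. Choose input coordinates $u=(u',u'')$ such that $Bu\in\mathcal V$ exactly when $u''=0$. Write the system on $\mathcal V$ with input $u'$ as
$$\left(\begin{bmatrix}A_c&A_z\\0&Z\end{bmatrix},\begin{bmatrix}B_c\\0\end{bmatrix}\right),\qquad (A_c,B_c)\mbox{ controllable}.$$
If $(x,u)\in\ker\mathcal R(\lambda)$, then the real and imaginary parts of $x$ lie in $\mathcal V$, and therefore $u''=0$. It follows that $\dim\ker\mathcal R(\lambda)=\dim u'+\dim\ker(\lambda I-Z)$. Hence
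$$\dim u''=k,\qquad \dim\ker(\lambda I-Z)=g(\lambda).$$

An unobservable eigenvector of $(C,A-BL)$ is a vector $x\ne0$ with $(x,-Lx)\in\ker\mathcal R(\lambda)$. So membership in $\mathcal D$ depends only on the restriction of $L$ to $\mathcal V$, which we partition as $[L_c~~L_z]$. The condition is that
\begin{equation}\label{pbh}
\begin{bmatrix}\lambda I-A_c+B_cL_c'&B_cL_z'-A_z\\L_c''&L_z''\\0&\lambda I-Z\end{bmatrix}
\quad\mbox{is injective for all unstable }\lambda .
\end{equation}
Let $N_\lambda(L_c)$ be the upper two blocks of the first column. Let $\mathcal D_c$ be the set of $L_c$ for which $N_\lambda(L_c)$ is injective for all unstable $\lambda$.

The set $\mathcal D_c$ is contractible. To see this, take $(A_c,B_c)$ in Brunovsk\'y form, so that $A_c$ shifts basis vectors along chains and the inputs enter at position $0$ of each chain. Let $T_s$ multiply the vectors in position $h$ by $s^h$. For $0<s\le1$,
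$$A_c-B_c(sL_c'T_s)=sT_s^{-1}(A_c-B_cL_c')T_s .$$
Thus $L_c\mapsto sL_cT_s$ multiplies the unobservable eigenvalues of $(L_c'',A_c-B_cL_c')$ by $s$. This contracts $\mathcal D_c$ to the point $0$, which lies in $\mathcal D_c$ because $A_c$ is nilpotent.

\subsubsection{Finding the Stiefel Manifolds}
For $\lambda\in\Lambda$, the cokernels of $N_\lambda(L_c)$ form an $\mathbb F_\lambda$-vector bundle of rank $k$ over $\mathcal D_c$. This bundle is trivial, since $\mathcal D_c$ is contractible. So there is a continuous matrix $\Theta_\lambda(L_c)$ with $k$ independent rows and $\Theta_\lambda N_\lambda=0$. Let the columns of $Z_\lambda$ be a basis of $\ker(\lambda I-Z)$ over $\mathbb F_\lambda$. Then (\ref{pbh}) holds if and only if $L_c\in\mathcal D_c$ and every matrix
$$\Psi_\lambda=\Theta_\lambda(L_c)\begin{bmatrix}B_cL_z'-A_z\\L_z''\end{bmatrix}Z_\lambda\in\mathbb F_\lambda^{k\times g(\lambda)},\qquad\lambda\in\Lambda,$$
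has full column rank.

For fixed $L_c$, the affine map $L_z\mapsto(\Psi_\lambda)_{\lambda\in\Lambda}$ is onto. Indeed, eigenspaces of $Z$ are independent, so the matrices $L_zZ_\lambda$ can be prescribed freely. Also, $\Theta_\lambda\operatorname{diag}(B_c,I)$ is onto, because $[N_\lambda~~\operatorname{diag}(B_c,I)]$ has full row rank by controllability. In particular, $\mathcal D$ is nonempty exactly when (\ref{exist}) holds.

The map $L\mapsto(L_c,(\Psi_\lambda))$ has affine fibers and a continuous section, given by the pseudoinverse. Hence $\mathcal D$ is homotopy equivalent to the product of $\mathcal D_c$ with the sets of full-rank matrices $\Psi_\lambda$. The Gram--Schmidt process now gives Theorem \ref{thm1}(i).

For later use, note that $\mathcal D$ is dense if $k\ge1$ and (\ref{exist}) holds. The pair $(L_c'',A_c-B_cL_c')$ is observable for some $L_c$, as one sees by placing distinct real poles, and hence for a dense set of $L_c$. For each such $L_c$, the full-rank conditions hold for a dense set of $L_z$.

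\subsection{Bounding the Solutions}\label{sec:bound}
We collect three facts.

\emph{(a) Critical points.} On $\mathcal S$, define $P$ and $\Pi$ by the Lyapunov equations in (\ref{filter})--(\ref{control}), and put
$$\Phi_1=KV-U-MPC^T,\qquad\Phi_2=RL-S^T-B^T\Pi M .$$
Differentiation gives $\nabla f=2(\Pi\Phi_1,\Phi_2P)$, so stabilizing solutions are critical points of $f$. For definite weights we have $P,\Pi\succ0$. The converse then holds, and the simple solutions are the nondegenerate critical points. If $\bQ,\bW\succeq\alpha I$ and $\varrho$ is the spectral radius of $M$, then
$$f\ge\alpha^2\big(\|K\|^2+\|L\|^2+(1-\varrho^2)^{-1}\big).$$
So for definite weights, $f$ has compact sublevel sets.

\emph{(b) At a strong solution, $(M,B)$ is stabilizable and $L\in\mathcal D$.} Suppose that $\xi^*M=\lambda\xi^*$ and $\xi^*B=0$ with $|\lambda|\ge1$. By (\ref{filter}), $\xi^*W_K\xi=(1-|\lambda|^2)\xi^*P\xi\le0$. Since
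$$W_K=W_0+(K-UV^{-1})V(K-UV^{-1})^T,$$
we get $\xi^*W_0=0$ and $\xi^*(A-UV^{-1}C)=\lambda\xi^*$. Admissibility gives $\xi=0$. The second claim is dual. It also proves that (\ref{exist}) is necessary for a strong solution to exist.

\emph{(c) Compactness.} Let admissible weights converge to an admissible pair, and take stabilizing solutions for them with $f$ bounded. Then a subsequence converges to a strong solution for the limit.

To prove this, choose $H$ such that $A_s=A-BR^{-1}S^T-HQ_0$ is stable for the limit weight. The squared norm of
$$Ax+Bu-A_sx=HQ_0x+B(u+R^{-1}S^Tx)$$
is bounded by a multiple of $|(x,u)|_{\bQ}^2$. A scaled Lyapunov matrix of $A_s$ therefore gives $Y\succ0$ and $\kappa>0$ with
\begin{equation}\label{storage}
|Ax+Bu|_Y^2\le|x|_Y^2-|x|^2+\kappa|(x,u)|_{\bQ}^2,
\end{equation}
strictly for $(x,u)\ne0$. The inequality persists for nearby $\bQ$. Equation (\ref{filter}) implies
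$$P+K(CPC^T+V)K^T=(A-BL)P(A-BL)^T+W .$$
Multiplying by $Y$, taking traces, and using (\ref{storage}) with $u=-Lx$, we obtain
$$\tr P+\tr(YKVK^T)\le\kappa f+\tr(YW).$$
Thus $P$ and $K$ are bounded, and by duality so are $\Pi$ and $L$. Any limit point is a strong solution.

\subsection{Excluding Degenerate Solutions}\label{sec:gen}
In this part we show that, for $a,b\ge1$ and almost all weights in $\mathcal W_{ab}$, every strong solution is stabilizing and simple. The sets below are semialgebraic. We use the fact that the dimension of such a set is at most the dimension of its image under a semialgebraic map plus the largest dimension of a fiber \cite{bcr}.

\subsubsection{Modes Not Seen by the Weight}
Consider a strong solution. Put $\Omega=R+B^T\Pi B$, $G=L-R^{-1}S^T$ and $F=M+BG$, so that $Q_L=Q_0+G^TRG$. Equation (\ref{control}) can be written as
\begin{equation}\label{linear}
\begin{bmatrix}I&0\\-L&I\end{bmatrix}^T\bQ\begin{bmatrix}I&0\\-L&I\end{bmatrix}
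=\begin{bmatrix}\Pi&0\\0&\Omega\end{bmatrix}-[M~~B]^T\,\Pi\,[M~~B].
\end{equation}
The kernel of this matrix is $\{(x,Gx):x\in\ker Q_0\}$. Hence
\begin{equation}\label{kernel}
\Pi x=M^T\Pi Fx,\qquad\Omega Gx=B^T\Pi Fx\qquad\mbox{for }x\in\ker Q_0 .
\end{equation}
Let $\mathcal N$ be the largest $F$-invariant subspace of $\ker Q_0$ on which all eigenvalues of $F$ are unstable, and let $j=\dim\mathcal N$. Split $\mathcal N=\mathcal N_0\oplus\mathcal N_+$ according to $|\lambda|=1$ and $|\lambda|>1$. By (\ref{kernel}), $M^T\Pi=\Pi F^{-1}$ on $\mathcal N$.

We first identify $\mathcal N_0$. Let $\mathcal M$ be the spectral subspace of $M$ for the unit circle. Since $\sum_t(M^T)^tQ_LM^t\preceq\Pi$, we have $Q_L\mathcal M=0$. So $Q_0$ and $G$ vanish on $\mathcal M$, and $\mathcal M\subset\mathcal N_0$. By (\ref{kernel}), $\Pi\mathcal M$ is an $M^T$-invariant subspace of $\ker B^T$ with unstable eigenvalues, so it is zero by (b). Thus $\im\Pi\subset\mathcal M^\perp$, where $M^T$ is stable. This forces $\Pi\mathcal N_0=0$, and then $G\mathcal N_0=0$. We conclude that
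$$\mathcal N_0=\mathcal M,\qquad\Pi\mathcal M=0.$$
In particular, $j=0$ implies that $M$ is stable.

On $\mathcal N_+$, the pair $(G,F)$ is observable, because $M$ has no eigenvalue with $|\lambda|>1$. By (\ref{kernel}), $\Pi$ is then injective on $\mathcal N_+$. Moreover, $\mathcal P=\Pi\mathcal N_+$ is $M^T$-invariant, and $(B^T,M^T)$ is observable on $\mathcal P$.

Take a basis $\Xi$ of $\mathcal P$. Let $X$ be the basis of $\mathcal N_+$ with $\Pi X=\Xi$, and write $FX=XD$. Then
$$M^T\Xi=\Xi D^{-1},\qquad XD-MX=B\Omega^{-1}B^T\Xi D .$$
The first equation determines $D$. The second determines $X$, since $D$ and $M$ have disjoint spectra. Therefore \emph{$K$, $L$, $\Omega$ and $\mathcal P$ determine both $\mathcal N$ and the restriction of $\Pi$ to $\mathcal N$.}

By duality, (\ref{filter}) gives an integer $j'$ and an $M$-invariant subspace $\mathcal P'$ on which $(C,M)$ is observable.

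\subsubsection{Counting Dimensions}
Fix $j$ and $j'$. Let $\Sigma$ be the set of pairs consisting of weights in $\mathcal W_{ab}$ and a strong solution with these values. We map $\Sigma$ to $(K,L,\mathcal P,\mathcal P')$.

Consider a fiber, and fix $\Omega$ as well. By (\ref{linear}), $\Pi$ determines $\bQ$. A tangent vector $\delta\Pi$ to the set of possible $\Pi$, at a smooth point, satisfies $\delta\Pi\,\mathcal N=0$. The matrix (\ref{linear}) has constant rank, so its derivative vanishes as a form on its kernel. Thus $\delta\Pi$ is in the kernel of
\begin{equation}\label{tangent}
\delta\Pi\mapsto(\delta\Pi-F^T\delta\Pi F)\big|_{\ker Q_0},
\end{equation}
which maps symmetric forms on $\mathbb R^n/\mathcal N$ to symmetric forms on $\ker Q_0/\mathcal N$.

The map (\ref{tangent}) is onto. Otherwise, on the quotient there would be a symmetric $\Gamma\ne0$ with $\Gamma=F\Gamma F^T$ and $\im\Gamma\subset\ker Q_0/\mathcal N$. Then $F$ would map $\im\Gamma$ onto itself with determinant $\pm1$. It would have an unstable eigenvalue there, contrary to the maximality of $\mathcal N$. So the kernel of (\ref{tangent}) has dimension
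$$\tau(n-j)-\tau(n-a-j)=\tau(n)-\tau(n-a)-ja .$$
The matrix $\Omega$ adds at most $\tau(m)$ dimensions, while the weights $\bQ$ of rank $m+a$ have dimension $\tau(n)+\tau(m)+mn-\tau(n-a)$. With the dual count, every fiber has dimension at most
\begin{equation}\label{fiber}
\dim\mathcal W_{ab}-(m+p)n-ja-j'b .
\end{equation}

Next we show that the image has dimension at most $(m+p)n$. The argument is modeled on the dimension count for the Steinberg variety \cite{st}. Put $\mathcal U=\mathcal P^\perp$, and fix the dimensions of $\mathcal U$, $\mathcal P'$ and $\mathcal U\cap\mathcal P'$. Such pairs of subspaces form one $GL_n$-orbit. Its dimension is $n^2-\dim\mathfrak h$, where $\mathfrak h$ is the space of matrices preserving both subspaces. So the triples $(M,\mathcal U,\mathcal P')$ with $M\in\mathfrak h$ form a manifold of dimension $n^2$. The differential of its projection to $M$ has range $\mathfrak h+\{TM-MT:T\in\mathbb R^{n\times n}\}$.

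It suffices to show that this projection is transversal to $(K,L)\mapsto A-KC-BL$ at the points arising from $\Sigma$, since the fiber product then has dimension $(m+p)n$ near them. Suppose that $\Delta$ annihilates the ranges of both differentials under the trace pairing. Then
$$\Delta M=M\Delta,\qquad C\Delta=0,\qquad\Delta B=0,\qquad\Delta\,\mathcal U\subset\mathcal P'.$$
The last relation holds because $x\phi^T\in\mathfrak h$ for $x\in\mathcal U$ and $\phi\perp\mathcal P'$. Now $\im\Delta$ is unobservable for $(C,M)$ and $\mathcal P'$ is observable, so $\Delta\,\mathcal U=0$. Also, $\Delta$ vanishes on the reachable subspace of $(M,B)$. This subspace and $\mathcal U$ span $\mathbb R^n$, by the observability on $\mathcal P$. Hence $\Delta=0$, as required.

Together with (\ref{fiber}), this gives $\dim\Sigma\le\dim\mathcal W_{ab}-ja-j'b$. So for almost all weights, every strong solution has $j=j'=0$ and is stabilizing.

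\subsubsection{Simplicity}
Take a solution with $j=j'=0$, and hold $(K,L)$ fixed. The map $\bQ\mapsto\Phi_2$ is linear and onto, and its kernel consists of the matrices given by (\ref{linear}) with $\Pi$ and $\Omega$ arbitrary and symmetric. Since (\ref{tangent}) is onto, this kernel is transversal to the manifold of matrices of rank $m+a$. The dual statement holds for $\Phi_1$. Hence the derivative of $(\Phi_1,\Phi_2)$ along $\mathcal W_{ab}$ is onto. By the parametric form of Sard's theorem, all such solutions are simple for almost all weights. A polynomial system has only finitely many simple zeros.

\subsection{Counting the Solutions}
Assume (\ref{exist}). The mod $2$ Betti numbers of $\mathrm{St}_g(\mathbb F^k)$ sum to $2^g$. This manifold has two components if $\mathbb F=\mathbb R$ and $g=k\ge1$, and is connected otherwise \cite[Sections 3.D, 4.D]{hatcher}. So $\mathcal S$ has $2^r$ components, its mod $2$ Betti numbers sum to $2^\gamma$, and its homology is carried by a compact subset $\mathcal K$.

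We use the following facts from Morse theory \cite{milnor}. If a compact regular sublevel set contains only nondegenerate critical points, then their number is at least the sum of its Betti numbers and has the same parity. Enlarging a compact sublevel set without meeting a critical point is a homotopy equivalence.

Given admissible weights, approximate them by a sequence of definite weights to which Section \ref{sec:gen} applies. Choose a common regular value $c$ that exceeds all the corresponding functions $f$ on $\mathcal K$. The homology of each set $\{f\le c\}$ maps onto that of $\mathcal S$. By (a), this set therefore contains at least $2^\gamma$ solutions. By (c), along a subsequence they converge to strong solutions for the given weights. The multiplicity of an isolated zero is at least the number of zeros that converge to it \cite[Chapter 5]{gh}. This proves existence and the first bound in (ii).

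Each component of $\mathcal S$ meets $\mathcal K$, so it contains a minimizer of $f$ with $f\le c$. By (b), the limits of these minimizers have $L\in\mathcal D$. Since $\mathcal D$ is open, the limits lie in different components of $\mathcal D$. This completes (ii).

Now let the weights satisfy the conclusion of Section \ref{sec:gen}. Then $2^\gamma\le\nu<\infty$ by (ii). For the parity, let $f_\epsilon$ correspond to $(\bQ+\epsilon I,\bW+\epsilon I)$, and let $c$ exceed $f$ at all $\nu$ solutions. Fix $c'\ge c$. By (c) and the implicit function theorem, for all small $\epsilon>0$ the set $\{f_\epsilon\le c'\}$ contains exactly $\nu$ critical points, all nondegenerate and with values below $c$. Choose $\epsilon_0$ such that this holds for $c'=c$ and all $\epsilon\le\epsilon_0$. For any $c'\ge c$ and small $\epsilon$, the inclusions
$$\{f_{\epsilon_0}\le c\}\subset\{f_\epsilon\le c\}\subset\{f_\epsilon\le c'\}$$
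are then homotopy equivalences, because the boundary moves without meeting a critical point. Every compact subset of $\mathcal S$ lies in the last set for some $c'$ and all small $\epsilon$. So $\{f_{\epsilon_0}\le c\}$ has the homology of $\mathcal S$, and $\nu\equiv2^\gamma\pmod2$.

It remains to pass to the data of Section \ref{sec2}. If $\bar\Pi$ solves the centralized control Riccati equation, the cost matrix equals
$$\operatorname{diag}(\bar\Pi,0)-[A~~\bar B]^T\bar\Pi[A~~\bar B]+[\bar L~~I]^T\bar R\,[\bar L~~I].$$
Varying $(\bar L,\bar R)$ with $\bar\Pi$ fixed shows that the map from cost matrices to $(\bar L,\bar R)$ is a submersion. Thus $\bar L_1$ has full rank almost everywhere. Where it does, (\ref{coords}) is a submersion into the weights with $a=\min(n,\dim u_1)\ge1$. The noise is treated dually, and the choice of $\bQ$ in \cite{gk} is a linear projection with $a=n$. Null sets pull back to null sets under submersions, which completes the proof of Theorem \ref{thm1}.

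\subsection{Finding When the Solution Is Unique}

\subsubsection{Acyclic Plants}
Let $k=0$. The reachable subspace of $(A,B)$ lies in $\ker C$, so in suitable coordinates
$$M=\begin{bmatrix}A_{11}-K_1C_{11}&0\\A_{21}-K_2C_{11}-B_{22}L_1&A_{22}-B_{22}L_2\end{bmatrix},$$
with $B=[0~~B_{22}^T]^T$ and $C=[C_{11}~~0]$. At a strong solution, both diagonal blocks are stable by (b). The first block of (\ref{filter}) is then a standard Riccati equation with its unique stabilizing solution, which determines $K_1$. By duality, $L_2$ is determined.

With $K_1$ and $L_2$ fixed, $f$ is the squared $\mathcal H_2$ norm of
$$\bQ^{1/2}\begin{bmatrix}I\\-L\end{bmatrix}(\lambda I-M)^{-1}[I~~-K]\,\bW^{1/2},$$
which is affine in $(K_2,L_1)$. Any two solutions are critical points of $f$, so they give the same transfer matrix.

For each of them, consider the stationary process $\zeta(t+1)=M\zeta(t)+\omega_1(t)-K\omega_2(t)$, driven by a common white noise $(\omega_1,\omega_2)$ with covariance $\bW$. Put $u=-L\zeta$. The signal $\eta=C\zeta+\omega_2$ is the same for both, and $\eta(t)$ is uncorrelated with $\zeta(t+1)$ by (\ref{filter}). The differences between the two solutions satisfy
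$$\delta\zeta(t+1)+\delta K\,\eta(t)=A\,\delta\zeta(t)+B\,\delta u(t),\qquad|(\delta\zeta,\delta u)|_{\bQ}=0 .$$
Taking expectations in (\ref{storage}) gives $\E|\delta K\,\eta|_Y^2\le0$, so $\delta K=0$. Now (\ref{control}) is a standard Riccati equation, and $\delta L=0$. This proves Theorem \ref{thm2}(i).

\subsubsection{Plants with a Backward Channel}
Let $k\ge1$. Pole placement gives $(K_0,L_0)$ such that $A_0=A-K_0C-BL_0$ has $d$ simple real eigenvalues $\lambda_1,\dots,\lambda_d>1$. By the density of $\mathcal D$ and its dual, a small perturbation also makes $(C,A_0)$ detectable and $(A_0,B)$ stabilizable. Translating the gains changes the weights by a congruence, so we may assume $A=A_0$. Take $\bQ=\operatorname{diag}(\epsilon I,I)$ and $\bW=\operatorname{diag}(\epsilon I,I)$. Then
$$f=\sum_{t\ge0}\Big(\|LM^tK\|^2+\epsilon\|M^tK\|^2+\epsilon\|LM^t\|^2+\epsilon^2\|M^t\|^2\Big).$$

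For $\sigma\subset\{1,\dots,d\}$, let $\mathcal V_\sigma$ be the span of the eigenvectors for $\lambda_i$, $i\in\sigma$. Choose $K_\sigma$ with range in $\mathcal V_\sigma$ such that $A-K_\sigma C$ is stable on $\mathcal V_\sigma$. Choose $L_\sigma$ vanishing on $\mathcal V_\sigma$ such that $A-BL_\sigma$ is stable on $\mathbb R^n/\mathcal V_\sigma$. Then $M$ is stable and $L_\sigma M^tK_\sigma=0$. So there is a constant $c$ with $f(K_\sigma,L_\sigma)\le c\epsilon$ for all $\sigma$ and all $\epsilon\le1$.

As $\epsilon\to0$, the sets $\{f\le2c\epsilon\}$ stay bounded and accumulate only on the compact set
$$\mathcal Z=\{(K,L):\|K\|^2+\|L\|^2\le2c,\ \varrho\le1,\ LM^tK=0\mbox{ for all }t\},$$
where $\varrho$ is the spectral radius of $M$. At a point of $\mathcal Z$, the reachable subspace of $(M,K)$ contains $\im K$ and lies in $\ker L$, so it is $A$-invariant. On this subspace $A-KC=M$ and $A-BL=A$. On the quotient $A-KC=A$ and $A-BL=M$. Hence each $\lambda_i$ is an eigenvalue of exactly one of $A-BL$ and $A-KC$.

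Both alternatives are closed conditions. They split $\mathcal Z$ into $2^d$ disjoint compact sets, each containing one point $(K_\sigma,L_\sigma)$. For small $\epsilon$, the set $\{f\le2c\epsilon\}$ therefore splits into $2^d$ disjoint compact parts, each containing a point with $f\le c\epsilon$. The minimum over each part is attained in its interior, and it is a stabilizing solution by (a). This persists for nearby weights, which proves Theorem \ref{thm2}(ii).

\section{Discussion}
There are two sources of multiple solutions. An unstable pole of the backward channel can be assigned either to the estimator gain or to the controller gain, which gives several solutions for suitable weights. An unstable zero changes the topology of $\mathcal S$, which gives several solutions for almost all weights.

The strength of the backward channel plays no role. Take a stable acyclic plant with scalar $u_2$ and $y_1$, in which $x_2$ is a delay line of length $\ell$ driven by $u_2$. Add cross-talk from $x_2$ to $y_1$, so that the backward channel becomes $\epsilon\lambda^{-\ell}\prod_{i=1}^{\ell-1}(\lambda-\lambda_i)$ with distinct real $\lambda_i>1$. For all admissible weights, there is one strong solution when $\epsilon=0$, and there are at least $2^{\ell-1}$ when $\epsilon\ne0$.

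In \cite{gk}, it was suggested that the coupled equations be solved through linear matrix inequalities. In \cite{lee}, it was shown that a nonempty open semialgebraic feasible set can be transformed into a strict LMI, by congruences, Schur complements, and semialgebraic changes of variables and slack variables, exactly when it is contractible. By Theorem \ref{thm1}(i), a nonempty $\mathcal S$ has this property if and only if the backward channel has no unstable invariant zero.

The number $2^\gamma$ is a lower bound. It is attained for acyclic plants, but we do not know whether every plant has weights that attain it. Also, when $k\ge1$, the solutions counted here are stationary points of $f$ within the controller structure of Section \ref{sec2}, and we make no claim about nonlinear controllers.

\end{document}
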